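# ONE TYPE AT A TIME: A SHORT PROOF OF CERTIFIED COMPRESSION FOR INSTRUMENTAL VARIABLE MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Randomizing the outcome of a finite instrumental-variable (IV) model onto a smaller support, without changing its conditional mean, cannot remove any value from the identified set of an affine mean target. This is the main theorem of Mirzanejad (2026), proved there by three computations with sums over latent response types. We prove the full theorem without those computations. The required identities are linear in the latent law, so it suffices to check a population with a single response type. Its compressed law is a product measure, and each identity is read from one factor. The argument needs no interchange of sums, auxiliary randomness, conditioning, or external result. It also covers bounded continuous outcomes and dependent randomization.

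## 1 THE PROBLEM: HOW MUCH MUST BE CHECKED TO CERTIFY A COMPRESSION?

With imperfect compliance, IV data usually determine a set of causal effects rather than a single value (Manski, 1990; Balke & Pearl, 1997). The standard linear program (LP) for this set has one variable per response type, so it grows with the outcome support. Theorem 1 of Mirzanejad (2026) justifies solving a smaller program. Apply a mean-preserving stochastic map to each potential outcome. Every original model then becomes a surrogate model with the same target, whose observed law can be computed from the original observed law.

The part that appears to need work concerns the observed law. Treatment may depend arbitrarily on the potential outcomes, and it selects which of them is seen. The existing proof carries this dependence through its summations. We ask:

> *Can the certificate be proved without handling a confounded population?*

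It can. In a population with one response type, each instrument arm receives one fixed treatment, so there is no selection. Confounding arises from mixing types, and linear identities survive mixing.

**Contributions.** **(i) A shorter proof.** We obtain every assertion of the theorem, for all finite instrument and treatment cardinalities and all treatment-response restrictions, by inspecting one type. **(ii) Its reach.** The same inspection shows that independent randomization, a shared kernel, and finite original support are unnecessary.

## 2 RELATED WORK AND NOVELTY BOUNDARY

**The compression theorem.** Theorem 1, Corollary 2, and the product lift below are due to Mirzanejad (2026). That paper sketches the argument in its main text and gives the complete index proof in its Appendix A.2. It also uses single types for two narrower purposes: to count matrix entries, and, together with linearity, to characterize target-preserving kernels in its Theorem 3. Our observation is that this reduction proves all of Theorem 1, including commutation with observation.

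**Extreme points of IV models.** Writing an IV law as a mixture of deterministic types is standard (Balke & Pearl, 1997). So is deriving linear constraints from the vertices of the resulting polytope (Bonet, 2001; Dawid, 2003; Ramsahai, 2012). We borrow this principle.

**Randomized outcomes.** Mean-preserving splitting underlies the Edmundson–Madansky bound (Madansky, 1959) and dual quantization (Pagès & Wilbertz, 2012). The closest IV precedent we know is Levis et al. (2023, Theorem 5), who dichotomize a bounded outcome at an independent uniform threshold and apply Balke–Pearl bounds. This is compression onto two points. Section 3.1 compares our proof with the natural extension of their construction.

## 3 THE CERTIFICATE FOR FINITE IV MODELS

The instrument $Z$ has $K$ levels and the treatment $D$ has $J$ levels, both numbered from zero. The outcome values are $g=(g_0<\dots<g_{n-1})$. A *response type* $(\mathbf y,\mathbf s)$ specifies the potential outcomes $Y_d=g_{y_d}$ and the potential treatments $D_z=s_z$. The vector $\mathbf D=(D_0,\dots,D_{K-1})$ ranges over a class $\mathcal R\subseteq\{0,\dots,J-1\}^K$ of size $R$.

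Under consistency, exclusion, and random assignment, a law $q$ on types generates the observed law $p=Aq$ given by

$$p_{ydz}=\Pr(Y=g_y,\,D=d\mid Z=z)=\Pr\nolimits_q(Y_d=g_y,\ D_z=d). \tag{1}$$

Call a probability law $q$ *feasible* if its $\mathbf D$-marginal lies in a prescribed set of laws on $\mathcal R$. This set is arbitrary and may contain all such laws. The target and its identified set are

$$\theta(q)=\gamma+\sum_d\alpha_d\,\mathbb E_q[Y_d],\qquad \mathcal I_\theta(p)=\{\theta(q): q\text{ feasible},\ Aq=p\}.$$

The surrogate model is defined in the same way on the values $r=(r_0<\dots<r_{m-1})$. Its potential outcomes are written $\bar Y_d$ and its identified set is written $\mathcal I_{\theta,m}$. For $T\in\mathbb R^{m\times n}$, the *product lift* of $q$ is

$$\bar q_{\mathbf a,\mathbf s}=\sum_{\mathbf y}q_{\mathbf y,\mathbf s}\prod_{d=0}^{J-1}T_{a_dy_d}. \tag{2}$$

Let $\bar p$ be the observed law generated by $\bar q$, and put $(Tp)_{adz}=\sum_yT_{ay}p_{ydz}$. We write $\delta_x$ for the unit mass at $x$ and $t_y=T\delta_y$ for column $y$ of $T$. Laws on outcome indices are identified with laws on the corresponding values.

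**Theorem 1** (Target-preserving lift; Mirzanejad, 2026)**.** *Suppose that every column of $T$ is a probability vector and that $r^TT=g^T$. For all finite $J,K$, every $\mathcal R$, and every latent law $q$ with $p=Aq$:*

*(i) $\bar p=Tp$;*

*(ii) $\mathbf D$ has the same law under $\bar q$ and $q$, so every restriction on that law is retained;*

*(iii) $\mathbb E_{\bar q}[\bar Y_d]=\mathbb E_q[Y_d]$ for each $d$, so every affine mean target is preserved.*

*Moreover, (iv) for every observed law $p$,*

$$\mathcal I_\theta(p)\subseteq\mathcal I_{\theta,m}(Tp).$$

*The original LP has $n^JR$ variables, $nJK$ observation rows, and $Kn^JR$ nonzeros in its observation matrix. The surrogate counts are $m^JR$, $mJK$, and $Km^JR$.*

**Corollary 2** (Outcome features; Mirzanejad, 2026)**.** *Replace $r^TT=g^T$ by $\phi(r)^TT=\phi(g)^T$ for each function $\phi$ in a finite family, applied entrywise. Then (i) and (ii) hold, every $\mathbb E[\phi(Y_d)]$ is preserved, and (iv) holds for each affine function of these moments.*

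**Proof of Theorem 1.** Both sides of the identities in (i)–(iii) are linear in $q$. It therefore suffices to check them when $q$ is the unit mass at one type $(\mathbf y,\mathbf s)$. In that case Eq. (2) reads

$$\boxed{\ \bar q=t_{y_0}\otimes\cdots\otimes t_{y_{J-1}}\otimes\delta_{\mathbf s}.\ } \tag{3}$$

The factors are probability laws, so they are the marginals of $\bar q$.

- **(i)** In arm $z$, both populations take treatment $d=s_z$ with certainty. The observed outcome thus has law $\delta_{y_d}$ under $q$ and law $t_{y_d}=T\delta_{y_d}$ under $\bar q$. Cells for the other treatments vanish on both sides.
- **(ii)** Under both laws, $\mathbf D=\mathbf s$.
- **(iii)** The mean of $\bar Y_d$ is $r^Tt_{y_d}=g_{y_d}$.

Now let $q$ be any feasible law with $Aq=p$. Its lift is nonnegative, and by (ii) it has mass one and is feasible. It generates $Tp$ by (i) and has the same target by (iii). This proves (iv).

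Finally, $A$ has a column for each of the $n^JR$ types and a row for each of the $nJK$ cells. As seen in (i), a type occupies exactly one cell per arm, so each column has $K$ nonzeros. The surrogate has $m$ in place of $n$. ∎

**Proof of Corollary 2.** The condition $r^TT=g^T$ was used only in line (iii). Replace that line by $\phi(r)^Tt_{y_d}=\phi(g_{y_d})$. ∎

The unit masses need not be feasible or fit the given data. Identities (i)–(iii) are established for all latent laws before either constraint is imposed. In particular, the restriction on the law of $\mathbf D$ need not be convex.

### 3.1 Why the other proofs need more steps

**The index proof.** Appendix A.2 of the source treats the response marginal, the observed law, and the means in three separate chains, with ten equalities in all. Each chain substitutes Eq. (2), interchanges the sums over original and surrogate types, and factors the inner sum. The chain for the observed law also tracks two selection indicators and regroups types by observed outcome. For a unit mass, the sum over original types has one term and the treatment indicator is constant. All that remains is the fact that a product law has its factors as marginals, which the index proof uses three times and ours once.

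**The auxiliary-noise proof.** Extending the threshold construction of Levis et al., one can set $\bar Y_d=F(Y_d,W_d)$, where the $W_d$ are independent uniforms and $F$ samples the columns of $T$. This route must construct $F$ on an enlarged probability space and match the resulting law with Eq. (2). To obtain (i), it must then condition on the latent type and use the independence of the noise from treatment selection. Our proof works directly from the definition of the lift and needs none of these steps.

## 4 WHAT IS NOT NEEDED: INDEPENDENCE, A SHARED KERNEL, OR FINITE SUPPORT

The proof uses only the marginals in Eq. (3), and it never compares two types. This gives a more general statement.

Let outcomes lie in a bounded Borel set $\mathcal Y\subset\mathbb R$. In this section $y$ denotes an outcome value rather than an index. For each treatment $d$, let $y\mapsto t^d_y$ be a measurable family of probability vectors on $r$ with $r^Tt^d_y=y$. For each type $(\mathbf y,\mathbf s)\in\mathcal Y^J\times\mathcal R$, let $\nu_{\mathbf y,\mathbf s}$ be any joint law with marginals $t^0_{y_0},\dots,t^{J-1}_{y_{J-1}}$, depending measurably on the type. Define

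$$\bar q=\int \nu_{\mathbf y,\mathbf s}\otimes\delta_{\mathbf s}\;\mathrm dq(\mathbf y,\mathbf s),\qquad (Tp)_{adz}=\mathbb E\big[t^d_Y(a)\,\mathbf 1\{D=d\}\mid Z=z\big].$$

The second expression depends only on the observed law.

**Proposition 3** (General outcomes and couplings)**.** *With these definitions, conclusions (i)–(iv) of Theorem 1 hold.*

**Proof.** Each side of (i)–(iii) is the $q$-integral of its value at a unit mass. For the surrogate quantities, this holds because they are fixed linear functions of the finite vector $\bar q$. For the original means and the law of $\mathbf D$, it holds by definition. For $Tp$, the IV assumptions give

$$(Tp)_{adz}=\int t^d_{y_d}(a)\,\mathbf 1\{s_z=d\}\;\mathrm dq(\mathbf y,\mathbf s).$$

All integrands are bounded and measurable, so it again suffices to check a unit mass. Under its lift, $\mathbf D=\mathbf s$, and $\bar Y_d$ has law $t^d_{y_d}$ with mean $y_d$. This gives (ii), (iii), and $\bar p_{adz}=t^d_{y_d}(a)\mathbf 1\{s_z=d\}$, which is (i). Inclusion (iv) follows as in Theorem 1. ∎

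For example, take $\mathcal Y=[0,1]$, $r=(0,1)$, and $t^d_y=(1-y,\,y)$. Let $\nu_{\mathbf y,\mathbf s}$ be the law of $(\mathbf 1\{W<y_d\})_d$ for a single uniform $W$ on $[0,1]$. This is the random-threshold construction of Levis et al., up to the labeling of the two outcomes. Proposition 3 thus covers both their construction and the product lift.

## 5 DISCUSSION AND CONCLUSION

The compression theorem is elementary, and the gain here is one of economy: a standard reduction replaces its three index computations by the inspection of one product law. No hypothesis is added and no conclusion is dropped. The argument concerns validity only. It does not bound how much the identified set widens, and the source's Theorem 5 shows that the widening can be large even when outcomes move very little. For validity, it is enough that compression works for each response type separately.

## REFERENCES

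Alexander Balke and Judea Pearl. Bounds on treatment effects from studies with imperfect compliance. *Journal of the American Statistical Association*, 92(439):1171–1176, 1997.

Blai Bonet. Instrumentality tests revisited. In *Proceedings of the Seventeenth Conference on Uncertainty in Artificial Intelligence*, pp. 48–55, 2001.

A. Philip Dawid. Causal inference using influence diagrams: The problem of partial compliance. In *Highly Structured Stochastic Systems*. Oxford University Press, 2003.

Alexander W. Levis, Matteo Bonvini, Zhenghao Zeng, Luke Keele, and Edward H. Kennedy. Covariate-assisted bounds on causal effects with instrumental variables, 2023. arXiv:2301.12106.

Albert Madansky. Bounds on the expectation of a convex function of a multivariate random variable. *Annals of Mathematical Statistics*, 30(3):743–746, 1959.

Charles F. Manski. Nonparametric bounds on treatment effects. *American Economic Review*, 80(2):319–323, 1990.

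Irmaan Mirzanejad. Preserve the target, relax the sharpness: Certified compression for scalable instrumental variable partial identification, 2026. arXiv:2612.43569. Our description of Appendix A.2 follows the conference manuscript of the same title.

Gilles Pagès and Benedikt Wilbertz. Intrinsic stationarity for vector quantization: Foundation of dual quantization. *SIAM Journal on Numerical Analysis*, 50(2):747–780, 2012.

Roland R. Ramsahai. Causal bounds and observable constraints for non-deterministic models. *Journal of Machine Learning Research*, 13:829–848, 2012.
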